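# Layer Cake: Minimax Regret on Oblivious Streams from a Batch Sampler with Polylogarithmic Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

An engine that picks kernels with a compiled policy must decide when to retrain that policy, and on what data. On worst-case streams of length $T$, the best general schedules we know either lose optimal regret or re-read each observation about $\sqrt T$ times. We show that polylogarithmically many re-reads suffice.

Consider $N$ policies, losses in $[0,1]$ fixed in advance, full feedback, and a batch trainer that samples from the Gibbs distribution. For any $\delta\in(0,1]$, our schedule, LAYER, has expected regret at most $(1+\delta)\sqrt{T\ln N/2}$ and passes each observation to the trainer $O(\log^2N\log T)$ times. Online learning with the minimax constant therefore costs a polylogarithmic multiple of one batch training. For classes with small separators, an exact optimizer can replace the sampler, at a larger $\sqrt T$ regret.

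When $\log T\lesssim\log N\le T^{1/3}$, the factor $\log^2N$ is necessary, up to powers of $\log T$, for black-box learners that train on contiguous history. Against adaptive streams, black-box learners that draw polylogarithmically many policies per training need nearly quadratic work. For kernel selection with a linear-time trainer, LAYER has $\tilde O(T^{2/3})$ end-to-end overhead, including counterfactuals and training.

## 1 Introduction

A query engine often has several interchangeable kernels for one operator, and the fastest kernel changes from one morsel of data to the next. Zhao and Marcus's CAKE [1] learns this choice from *counterfactuals*: it occasionally runs every kernel on the same morsel and stores the timings. CAKE first scans the stored history for each decision. It later compiles the history into a small *regret tree* and stops learning.

Each stage has a cost. Scanning becomes slower as the history grows, and a frozen tree can be wrong for the rest of the workload. CAKE's consistency theorem assumes smooth latencies and zero-mean noise, and it does not count the learner's own time. When to compile is left open.

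This leads to a general question: *can a batch trainer be turned into an optimal online learner for roughly the cost of training once?* We measure that cost by *replay*, the number of times an observation is handed to the trainer. There are two obstacles.

**Challenge 1: Stale policies.** Optimal regret can require changing the deployed policy about $\sqrt T$ times [6]. Lazy algorithms [4, 5] attain this count, but they train on the entire history at every change. Updating only after each of $b$ equal blocks raises the regret to order $T/\sqrt b$ (see [18]).

**Challenge 2: Compounding.** A natural repair is to protect each block with a learner that is restarted on that block, and to recurse. The direct analysis loses a factor $\sqrt{\ln N}$ per level. Polylogarithmic replay needs almost logarithmically many levels, so the accumulated loss is polynomial in $T$.

We propose LAYER, which overcomes both. In each block it hedges between a few policies trained on the past and one restarted learner, the *guard*. An exchangeability argument shows that this small committee does almost as well as exponential weights over all $N$ policies. The guard's regret only has to stay below a threshold, so it does not compound.

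| Schedule | Expected regret | Replay | End-to-end overhead |
|---|---|---|---|
| Train after every observation [3] | $\sqrt{T\ln N/2}$ | $T$ | $T^{4/5}$ |
| Train lazily [4, 5] | $O(\sqrt{T\ln N})$ | $O(\sqrt{T\ln N})$ | $T^{3/4}$ |
| **LAYER** | $(1+\delta)\sqrt{T\ln N/2}$ | $O(\log^2N\log T)$ | $T^{2/3}$ |

*Table 1: Guarantees with a Gibbs trainer on streams fixed in advance. The last column assumes a linear-time trainer and shows only the power of $T$ (Section 4.1).*

Our contributions are as follows.

- We give a **reduction from online learning to batch sampling** with polylogarithmic replay. On streams fixed in advance and with full feedback, it preserves the minimax constant. It also tolerates approximate samplers (Theorem 1).
- We apply it to **regret trees** of fixed depth. Depth-two trees can be learned in time per morsel that is polylogarithmic in $T$ (Theorem 2). We also apply it to **exact optimizers** for classes with small separators (Theorem 3).
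- We bound the **end-to-end overhead** when counterfactuals and training are both charged (Theorem 4).
- We prove **lower bounds on replay** for black-box learners, nearly tight for those that train on contiguous history (Theorem 5).

Section 2 gives the model and Section 3 presents LAYER. Section 4 quantifies its overhead and proves the lower bounds. Section 5 covers related work, and Section 6 concludes.

## 2 System Model

This section states our assumptions.

**Kernel selection.** The engine processes $T\ge2$ morsels, with $T$ known. Morsel $t$ has a feature vector $q_t$, and kernel $k\in[K]$ takes time $y_{t,k}\in[0,1]$ on it. A policy maps feature vectors to kernels. We fix a class $\Pi$ of $N\ge3$ policies and write
$$\ell_t(\pi)=y_{t,\pi(q_t)},\qquad L_I(\pi)=\sum_{t\in I}\ell_t(\pi).$$
Theorem 1 uses only that $\ell_t\in[0,1]^\Pi$.

**Oblivious streams.** The features and latencies are arbitrary, but they are fixed before the run. We assume no smoothness, margin, independence or stationarity. Obliviousness is natural here because all kernels compute the same output, so the choice of kernel does not change later data. The assumption does exclude carry-over effects, such as one kernel warming the cache for another.

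**Feedback and cost.** In Section 3, the learner sees all $K$ latencies after each morsel. In Section 4.1, it pays for them. Arithmetic on reals, including exponentials and random draws, takes unit time.

### 2.1 Architecture

The history buffer is an append-only log. The log is cut into $b$ blocks, each block into $b$ sub-blocks, and so on. At a block boundary, the trainer reads the earlier part of the enclosing window and compiles $m$ policies. These policies are discarded when the block ends. Each level has one weight per compiled policy and one weight for the level below. Every deployed policy is an output of the trainer.

## 3 LAYER

Section 3.1 specifies the trainer, and Section 3.2 gives the algorithm and its analysis. Sections 3.3 and 3.4 construct trainers.

### 3.1 Interface

A *trainer* assigns a distribution $P_\eta(L)$ on $\Pi$ to each rate $\eta>0$ and each vector $L\in\mathbb R^\Pi$. A *build* on a set $I$ of past morsels returns $m$ independent draws from $P_\eta(L_I)$. A build is *$\tau$-accurate* if the joint law of its outputs is within total variation distance $\tau$ of this ideal. Every build uses fresh randomness.

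The *mix loss* of a distribution $P$ on a vector $L$ is
$$\operatorname{mix}_\eta(P,L)=-\frac1\eta\ln \mathbb E_{\pi\sim P}\,e^{-\eta L(\pi)}.$$
A trainer has *capacity* $d$ if, for every $\eta>0$ and every finite sequence of vectors $L_1,L_2,\dots$,
$$\sum_j\operatorname{mix}_\eta\bigl(P_\eta(L_1+\dots+L_{j-1}),L_j\bigr)\le\min_\pi\sum_jL_j(\pi)+\frac d\eta. \tag{1}$$

**Example.** The *Gibbs trainer* has $P_\eta(L)(\pi)\propto e^{-\eta L(\pi)}$. The left side of (1) telescopes to
$$-\frac1\eta\ln\Bigl(\frac1N\sum_\pi e^{-\eta\sum_jL_j(\pi)}\Bigr),$$
so its capacity is $\ln N$. Total latency and CAKE's regret objective differ by a constant that does not depend on the policy. The Gibbs trainer is thus a randomized version of regret-tree compilation.

We use one standard fact [2, Chapter 2]. For $\ell\in[0,1]^\Pi$, Hoeffding's lemma gives
$$\mathbb E_{\pi\sim P}\,\ell(\pi)\le\operatorname{mix}_\eta(P,\ell)+\eta/8. \tag{2}$$
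Summing (2) over $B$ rounds shows that exponential weights at rate $\eta$, with initial weights $v_i$ on experts whose total losses are $Y_i$, has expected loss at most
$$-\frac1\eta\ln\frac{\sum_iv_ie^{-\eta Y_i}}{\sum_iv_i}+\frac{\eta B}8. \tag{3}$$

### 3.2 Core Learning Algorithm

#### 3.2.1 Problem Definition

Before morsel $t$, the learner deploys a policy $\pi_t\in\Pi$. Its expected regret is
$$\mathbb E\sum_{t=1}^T\ell_t(\pi_t)-\min_\pi L_{[T]}(\pi).$$
Exponential weights achieves $\sqrt{T\ln N/2}$. In the worst case over classes, this constant is optimal as $T$ and then $N$ tend to infinity [2, Theorem 3.7]. We want the same guarantee with little replay.

#### 3.2.2 Learning with a guard

Given a capacity $d\ge1$ and $\delta\in(0,1]$, set
$$b=\lceil32d^2\rceil,\qquad m=\Bigl\lceil\frac{2b}{\delta d}\Bigr\rceil,\qquad\tau=\frac1{m\ln(m+1)},\qquad H=\lceil\log_bT\rceil.$$

Algorithm 1 proposes one policy for each morsel of a window $W$. The engine deploys the proposals of $\mathrm{LAYER}([T])$. The compiled policies represent the bulk of the trainer's distribution. The guard covers rare policies that suddenly become good.

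> **Algorithm 1: LAYER$(W)$**
>
> 1. Let $n=|W|$ and $\eta=\sqrt{8d/n}$.
> 2. If $n\le b$, then before each morsel, run a build at rate $\eta$ on the earlier morsels of $W$ and propose its first output.
> 3. Otherwise, split $W$ into consecutive blocks $I_1,\dots,I_b$, each of length $\lfloor n/b\rfloor$ or $\lceil n/b\rceil$. For $j=1,\dots,b$:
>    - Run a build at rate $\eta$ on $I_1\cup\dots\cup I_{j-1}$. Give each of its $m$ policies weight $1$.
>    - Start the guard $\mathrm{LAYER}(I_j)$ with fresh randomness. Give it weight $3$.
>    - For each $t\in I_j$, draw one of these $m+1$ experts in proportion to its weight and propose that expert's policy. Then multiply each expert's weight by $e^{-\eta\ell_t(\pi)}$, where $\pi$ is that expert's policy for morsel $t$. The guard observes $\ell_t$ whether or not it was drawn.

**Theorem 1 (Polylogarithmic Replay).** *Suppose the trainer has capacity $d\ge1$ and its builds are $\tau$-accurate. On every oblivious stream with full feedback, LAYER has the following properties.*

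1. *Its expected regret is at most $(1+\delta)\sqrt{Td/2}$.*
2. *Each morsel takes part in at most $bH=O(d^2\log T)$ builds, and at most $mH$ policies are live at any time.*
3. *Suppose its builds on at most $n$ morsels take time at most $C(n)$, where $C(n)/n$ is nondecreasing. Then all builds together take time at most $bH\cdot C(T)$. The remaining work is $O(mH)$ policy evaluations and arithmetic operations per morsel.*

The required accuracy $\tau$ does not depend on $T$.

The proof rests on the following inequality. A sample average can badly underestimate a mean on the logarithmic scale, but adding one copy of the largest possible value removes this bias. The argument is the leave-one-out calculation behind Laplace's add-one estimator (see [13]).

**Lemma 1.** *Let $X_1,\dots,X_m$ be i.i.d. with values in $(0,U]$ and mean $\mu$. Then*
$$\mathbb E\ln\frac{X_1+\dots+X_m+U}{m+1}\ge\ln\mu.$$

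**Proof.** Let $X_{m+1}$ be another independent copy. By independence, the bound $X_{m+1}\le U$, and symmetry,
$$\mathbb E\frac{\mu}{\sum_{i\le m}X_i+U}=\mathbb E\frac{X_{m+1}}{\sum_{i\le m}X_i+U}\le\mathbb E\frac{X_{m+1}}{\sum_{i\le m+1}X_i}=\frac1{m+1}.$$
Take logarithms and apply Jensen's inequality. ∎

**Proof of Theorem 1.** We show by induction on $n=|W|$ that $\mathrm{LAYER}(W)$ has expected regret at most $(1+\delta)\sqrt{nd/2}$ on $W$. The choice of $\eta$ gives
$$\frac d\eta=\frac{\eta n}8=\frac12\sqrt{nd/2}. \tag{4}$$

*Base case.* Let $n\le b$. By (1), (2) and (4), the expected regret is at most $\sqrt{nd/2}+n\tau$. Moreover,
$$n\tau\le\frac{\sqrt{nb}}m\le\frac{\delta d\sqrt n}{2\sqrt b}\le\delta\sqrt{nd/2}.$$

*The guard is accurate enough.* Let $n>b$ and fix a block $I=I_j$. Write $L^*=\min_\pi L_I(\pi)$, and let $Y$ be the total loss of the guard's proposals. Since $|I|\le2n/b$ and $\delta\le1$, the inductive hypothesis gives
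$$\eta(\mathbb EY-L^*)\le\sqrt{8d/n}\cdot2\sqrt{nd/b}=\sqrt{32d^2/b}\le1.$$
With $U=e^{-\eta L^*}$, it follows that
$$3e^{-\eta\mathbb EY}\ge U. \tag{5}$$
This is the only use of the inductive hypothesis.

*One block.* Let $\pi^1,\dots,\pi^m$ be the compiled policies, and set $X_i=e^{-\eta L_I(\pi^i)}\in(0,U]$. Let $A$ be the loss of the proposals of $\mathrm{LAYER}(W)$ on $I$. Apply (3) conditionally on the compiled policies and the guard's proposals:
$$\mathbb EA\le\mathbb E\Bigl[-\frac1\eta\ln\frac{\sum_iX_i+3e^{-\eta Y}}{m+3}\Bigr]+\frac{\eta|I|}8.$$
The stream is oblivious, so $Y$ is independent of $(X_1,\dots,X_m)$. The bracketed expression is concave in $Y$. Jensen's inequality and (5) therefore give
$$\mathbb EA\le\mathbb E\Psi+\frac{\eta|I|}8,\qquad\text{where }\Psi=-\frac1\eta\ln\frac{\sum_iX_i+U}{m+3}.$$

Let $P_j=P_\eta(L_{I_1}+\dots+L_{I_{j-1}})$. For an exact build, the $X_i$ are i.i.d., because $L_I$ does not depend on the draws. Lemma 1 then yields
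$$\mathbb E\Psi\le\operatorname{mix}_\eta(P_j,L_I)+\frac1\eta\ln\frac{m+3}{m+1}\le\operatorname{mix}_\eta(P_j,L_I)+\frac2{\eta m}.$$
The variable $\Psi$ ranges over an interval of length $\ln(m+1)/\eta$. Passing to a $\tau$-accurate build therefore changes $\mathbb E\Psi$ by at most $1/(\eta m)$. Hence
$$\mathbb EA\le\operatorname{mix}_\eta(P_j,L_{I_j})+\frac{\eta|I_j|}8+\frac3{\eta m}. \tag{6}$$

*All blocks.* Sum (6) over $j$ and apply (1). The expected regret on $W$ is at most
$$\frac d\eta+\frac{\eta n}8+\frac{3b}{\eta m}\le\sqrt{nd/2}+\frac{3\delta d}{2\eta}\le(1+\delta)\sqrt{nd/2}.$$
This proves part 1.

*Cost.* A window of length at most $b^h$ has blocks of length at most $b^{h-1}$, so there are at most $H$ levels. The windows of one level are disjoint. Each window runs at most $b$ builds, all on its own morsels, and holds $m$ policies at a time. This proves part 2. The builds of a window of length $n$ take time at most $bC(n)\le bnC(T)/T$. Summing over windows and levels proves part 3. ∎

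**Optimization: training without pauses.** The builds can be spread evenly over time at the cost of a factor $\sqrt2$ in regret. Replace $d$ by $2d$ in all parameters. Train the policies for $I_j$ on $I_{j-2}\cup I_{j-4}\cup\cdots$, and for $j\ge3$ spread this build over block $I_{j-1}$. The first two builds have empty input.

Inequality (6) holds for the new distributions $P_j$. Applying (1) separately to the odd and the even blocks gives the term $2d/\eta$. The same induction then proves regret at most $(1+\delta)\sqrt{Td}$. Blocks have length at least $n/(2b)$, and a base-case build takes time at most $bC(T)/T$. So *every* morsel incurs build time $O(bH\cdot C(T)/T)$.

### 3.3 Compiled regret trees

Suppose there are $F$ features, each a $w$-bit integer. Let $\Pi$ consist of all complete binary trees of depth $D$ in which each internal node tests whether one feature is at most a $w$-bit threshold, and each leaf names a kernel. We count different descriptions as different policies, so $\ln N\le2^D(w\ln2+\ln F+\ln K)$.

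**Theorem 2 (Online Regret Trees).** *Fix $D\ge2$. On oblivious streams with full feedback, a learner that always deploys a depth-$D$ tree can achieve expected regret at most $(1+\delta)\sqrt{T\ln N/2}$ in total time*
$$T^{D/2}\cdot\operatorname{poly}(w,F,K,1/\delta,\log T).$$

**Proof.** We construct a $\tau$-accurate Gibbs build, with $d=\ln N$. On empty input, we draw uniformly random trees. Now consider a build on $n\ge1$ morsels. It lies inside its window, so $\eta n\le\sqrt{8dn}$. Set
$$r=\lceil2^{D+1}m\eta n/\tau\rceil\le\operatorname{poly}(d,1/\delta)\sqrt n.$$

*Rounding.* For a given feature, the rank of a threshold is the number of morsels in the batch that pass its test. Group the thresholds by the value of $\lfloor r\cdot\text{rank}/n\rfloor$. Sorting finds these groups, which form at most $r+1$ intervals.

Let $\tilde L(\pi)$ be the loss of $\pi$ after each of its thresholds is replaced by the smallest one in its group. Each test changes on at most $n/r$ morsels, so $|\tilde L-L|\le2^Dn/r$. The Gibbs distributions of $L$ and $\tilde L$ therefore have density ratio at least $\exp(-2^{D+1}\eta n/r)$. They are within total variation distance $\tau/m$, and it suffices to sample exactly for $\tilde L$.

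*Sampling.* A path is a sequence of at most $D$ triples (feature, group, side). There are $O((Fr)^D)$ paths. For a path $v$ of length $D$, let
$$Z(v)=\sum_k\exp\Bigl(-\eta\sum_{t\text{ follows }v}y_{t,k}\Bigr).$$
The inner sums come from one $D$-dimensional prefix-sum table for each tuple of features. The tables take time $O(KF^D(n+r^D))$ in total. For a shorter path, let
$$Z(v)=\sum_{f,G}|G|\cdot Z\bigl(v,(f,G,\text{left})\bigr)\,Z\bigl(v,(f,G,\text{right})\bigr),$$
where $G$ ranges over the groups of feature $f$. By induction, $Z(v)$ is the total Gibbs weight of the subtrees that can be attached at $v$.

To draw a tree, start at the root and choose each pair $(f,G)$, and each leaf kernel, in proportion to its term. Choose each threshold uniformly within its group.

We may thus take $C(n)=n^{D/2}\operatorname{poly}(w,F,K,1/\delta,\log T)$, and Theorem 1 completes the proof. ∎

### 3.4 Exact optimizers

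An optimizer returns a policy of minimum total loss on a batch with real-valued costs. For general classes, an optimizer cannot give online learning in time polylogarithmic in $N$ [8], so some structure is needed. A *separator* is a list of feature vectors $z_1,\dots,z_s$ such that any two policies differ on one of them.

**Theorem 3 (Small Separators).** *Given a separator of size $s$ and an exact optimizer for $\Pi$, one can achieve expected regret $O(s^{3/4}\sqrt{T\ln N})$ on oblivious streams with full feedback. The inputs to the optimizer have total length $T\log T\cdot\operatorname{poly}(s,\log N)$.*

Syrgkanis, Krishnamurthy and Schapire [7] obtain this dependence on $s$, $T$ and $N$ with inputs of total length $\Theta(T^2)$, even for adaptive streams. We use their perturbation, the shifting argument of [7, 14], and the potential of [15].

**Proof.** Let $\xi_{i,k}$ be independent Laplace variables of scale $\lambda=2s/\eta$, and put $\Xi(\pi)=\sum_i\xi_{i,\pi(z_i)}$. Let $P(L)$ be the law of the minimizer of $L+\Xi$, which is almost surely unique. One draw is one optimizer call with $s$ synthetic morsels appended. We show that this trainer has capacity $6s^{3/2}\ln N$.

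*Stability.* Let $\epsilon=\|L-L'\|_\infty$, and suppose $\pi$ is the unique minimizer of $L+\Xi$. Lower each of the $s$ variables $\xi_{i,\pi(z_i)}$ by $2\epsilon$. Every other policy misses at least one of them, so $\pi$ is now the unique minimizer for $L'$. The shift changes the noise density by a factor of at most $e^{2\epsilon s/\lambda}$. Therefore
$$P(L)(\pi)\le e^{\eta\|L-L'\|_\infty}P(L')(\pi). \tag{7}$$

*Potential.* The function $\Phi(L)=\mathbb E\min_\pi(L+\Xi)(\pi)$ is concave and differentiable, with gradient $P(L)$. We claim that for every $V\in\mathbb R^\Pi$,
$$\Phi(L+V)-\Phi(L)\ge\operatorname{mix}_\eta(P(L),V). \tag{8}$$
Adding a constant to $V$ changes both sides equally, so assume $\mathbb E_{P(L)}e^{-\eta V}=1$. Let $V^u$ be $V$ clipped to $[-u,u]$. For all but finitely many $u>0$, (7) gives
$$
\begin{aligned}
\frac{d}{du}\Phi(L+V^u)&=P(L+V^u)\{V>u\}-P(L+V^u)\{V<-u\}\\
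&\ge e^{-\eta u}P(L)\{V>u\}-e^{\eta u}P(L)\{V<-u\}.
\end{aligned}
$$
Integrating over $u>0$ yields $\Phi(L+V)-\Phi(L)\ge\mathbb E_{P(L)}(1-e^{-\eta V})/\eta=0$. This proves (8).

*Capacity.* Since $\mathbb E\,\Xi(\pi)=0$, we have $\Phi(L)\le\min_\pi L(\pi)$. For $u=1/(2\lambda\sqrt s)$,
$$\mathbb Ee^{-u\Xi(\pi)}=\Bigl(1-\frac1{4s}\Bigr)^{-s}\le e^{1/2}.$$
Hence
$$-\Phi(0)=\mathbb E\max_\pi(-\Xi(\pi))\le\frac{\ln N+1/2}{u}\le\frac{6s^{3/2}\ln N}{\eta}.$$
Telescoping (8) proves (1).

Now apply Theorem 1 with $\delta=1$. There are at most $HT$ builds, each consisting of $m$ calls, so the total input length is at most $m(b+s)HT$. ∎

## 4 Quantified Overheads

Our evaluation is analytical. It addresses three questions:

- What is the total overhead when counterfactuals and training both take time?
- Is replay of order $\log^2N$ necessary?
- Is obliviousness necessary?

### 4.1 End-to-End Latency

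We now charge for every kernel execution and for all learning. The benchmark is the best fixed policy. Both sides pay equally for extracting features and evaluating one policy per morsel.

**Theorem 4 (Total Overhead).** *Suppose that LAYER, with capacity $d\ge1$ and $\delta=1$, spends amortized time at most $c$ per observation on streams of length at most $T$, including the cost of timing. If $T\ge(K+c)d$, there is an engine whose expected total time on every oblivious stream exceeds the benchmark by*
$$O\bigl(((K+c)d)^{1/3}\,T^{2/3}\bigr).$$

For a trainer with near-linear build time, such as the one for depth-two trees, $c$ is polylogarithmic in $T$.

**Proof.** We use the standard device of observing one random round per group. Let $g=\lceil((K+c)^2T/d)^{1/3}\rceil\le T$. Split the stream into $n\le2T/g$ groups of $g$ morsels, padding the last group with morsels of zero latency.

In each group, deploy LAYER's current proposal throughout, and run all kernels on one uniformly random morsel. Give that observation to LAYER when the group ends.

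Conditional on the sampled positions, LAYER sees an oblivious stream of length $n$. Its expected regret there is at most $\sqrt{2nd}$. Each group's policy is independent of that group's sampled position. The expected regret on the full stream, against any fixed policy, is therefore at most $g\sqrt{2nd}\le2\sqrt{gTd}$.

Counterfactuals and learning add at most $n(K+c)\le2T(K+c)/g$. Substituting $g$ gives the bound. ∎

With training time $n^2$ or $n^{3/2}$ in place of $cn$, the same calculation gives the exponents $4/5$ and $3/4$ in Table 1.

The exponent $2/3$ cannot be improved if kernels run to completion and latencies can be learned only by timing individual morsels at a fixed positive cost. This is the usual label-efficient argument (cf. [16]). Let one kernel take time $1/2$, and let the other take a Bernoulli time with mean $1/2\pm T^{-1/3}$. With $o(T^{2/3})$ timings in expectation, the two cases have relative entropy $o(1)$. In one of them, the engine then runs the slower kernel on $\Omega(T)$ morsels, at a cost of $\Omega(T^{2/3})$.

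### 4.2 Necessary Replay

A *black-box learner* faces an unknown loss matrix and obtains policies only through builds. We allow it more freedom than LAYER uses:

- A build may name any set $S$ of past morsels and any real weights $(\omega_t)_{t\in S}$, chosen adaptively. It returns as many independent draws as requested from the distribution proportional to $\exp(-\sum_{t\in S}\omega_t\ell_t(\pi))$.
- The learner may read, for free, all past losses of every policy returned so far. Its other computation is also free.
- It makes at most $T^2$ draws in total, and it deploys only returned policies.

Its *volume* is the sum of $|S|$ over all builds. It is *contiguous* if every $S$ is an interval with equal weights.

**Theorem 5 (Replay Lower Bounds).** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $\Lambda\ge1$ and $C_1\Lambda^2\ln T\le\ln N\le T^{1/3}$. Consider a black-box learner with expected regret at most $\Lambda\sqrt{T\ln N}$ on every oblivious stream.*

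*(a) On some oblivious stream, its expected volume is at least $c_1T\ln N/(\Lambda^2\ln T)$.*

*(b) If it is contiguous, then on some oblivious stream its expected volume is at least $c_1T\ln^2N/(\Lambda^4\ln^2T)$.*

*(c) Suppose its regret bound also holds when losses may depend on previously deployed policies, and each build returns at most $m$ policies. Then on some such adaptive stream, its expected volume is at least $c_1T^2/(\Lambda^2m)$.*

In this range, LAYER with the Gibbs trainer and $\delta=1$ is a contiguous black-box learner with $\Lambda=\sqrt2$, since it makes at most $mHT\le T^2$ draws. Part (b) is therefore tight up to a factor $O(\log^3T)$.

**Proof.** Write $d=\ln N$ and $\Gamma=16\Lambda\sqrt{Td}$. For large $C_1$, the hypotheses imply that $T$ is large and that $N\ge T^{32}$. Call a build *short* if $|S|\le T/(2^{15}\Lambda^2)$, and *long* otherwise. We bound the expected number of long builds on a random stream. Averaging then gives a single stream, or in (c) a single adversary.

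**The streams.** Losses have the form $\ell_t(\pi)=(1-x_t(\pi))/2$ with $x_t(\pi)\in\{-1,1\}$. We call a sum of these signs a *gain*. Each policy is *planted* independently with probability $N^{-3/4}$. The signs are drawn independently given their means, and each mean is $0$ unless stated otherwise.

For (a) and (b), let $n=\lfloor d/(24\ln T)\rfloor$, and let $p$ be an even integer with $2\le p\le n/(2^{14}\Lambda^2)$. We take $p=2$ for (a) and the largest allowed $p$ for (b). The stream begins with $n$ *stages*. Each stage has $p$ *slots* of length $g=\lfloor T/(np)\rfloor\ge T/(2np)$.

Initially all planted policies are *alive*. At the start of each stage, each alive policy stays alive independently with probability $T^{-3}$. One slot of the stage, chosen uniformly and independently, is *hot*. During the hot slot, the signs of alive policies have mean
$$\rho=\frac\Gamma{ng}\le\frac{2p\Gamma}T\le\sqrt{d^3/T}\le1.$$

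For (c), a planted policy has mean $\rho=\Gamma/T$ up to and including its first deployment, and mean $0$ afterwards.

We realize each draw as the maximizer of $-\sum_{t\in S}\omega_t\ell_t(\pi)+G(\pi)$, where the $G(\pi)$ are fresh independent standard Gumbel variables. The first term is the policy's *score*.

**Step 1: Short builds carry little signal.** Fix the hot slots, the stages in which a planted policy is alive, and a short build. In (c), suppose the policy has not yet been deployed. Let $R$ be the likelihood ratio of its score relative to the score of an unplanted policy, and let $\mathbb E_0$ denote expectation for an unplanted policy. We claim that
$$\mathbb E_0R^2\le N^{1/4}. \tag{9}$$

Let $h$ be the number of morsels in $S$ on which the policy has mean $\rho$. The claim is trivial if $h=0$. The likelihood ratio of the full sign vector on $S$ is the product of $1+\rho x_t$ over these $h$ morsels. The ratio $R$ is the conditional expectation of this product given the score.

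In (a) and (c) we have $\rho\le4\Gamma/T$, so
$$\mathbb E_0R^2\le(1+\rho^2)^h\le e^{\rho^2|S|}\le e^{d/8}.$$

In (b), the score is a function of the average sign $\bar x$ on $S$. Conditioning on $\bar x$ averages the product over all $h$-element subsets of $S$. By Maclaurin's inequality, this average is at most $(1+\rho\bar x)^h\le e^{\rho h\bar x}$. Thus
$$\mathbb E_0R^2\le\mathbb E_0e^{2\rho h\bar x}\le\exp(2\rho^2h^2/|S|).$$
An interval satisfies $h\le\min\{|S|,\,2g+|S|/p\}$, so $h^2/|S|\le4\max\{g,|S|/p^2\}$. Finally,
$$8\rho^2g\le\frac{16p\Gamma^2}{nT}\le\frac d4,\qquad\frac{8\rho^2|S|}{p^2}\le\frac{32\Gamma^2|S|}{T^2}\le\frac d4.$$
This proves (9).

**Step 2: Short builds discover no planted policy.** Let $\mathcal B$ be the event that some planted policy is returned for the first time by a short build. We claim that
$$\Pr(\mathcal B)\le2/T. \tag{10}$$

Condition on the hot slots. For each $\pi$, define the *deleted run*: it uses the same randomness, excludes $\pi$ from every draw, and stops after $T^2$ draws. This run is independent of whether $\pi$ is planted or alive, and of the randomness behind its signs and Gumbel variables. It agrees with the real run until the real run first returns $\pi$.

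Let $E_{\pi,i}$ be the event that draw $i$ of the deleted run belongs to a short build and that $\pi$, treated as never deployed, would have won that draw. Set
$$a_{\pi,i}=\Pr(E_{\pi,i}\mid\pi\text{ unplanted}).$$
On $E_{\pi,i}$, the real run returns $\pi$ at or before draw $i$. At most $T^2$ policies are returned, and each policy is unplanted with probability at least $1/2$. Hence $\sum_\pi a_{\pi,i}\le2T^2$ for each $i$.

Given the deleted run, $E_{\pi,i}$ depends only on the score of $\pi$ and one Gumbel variable. Apply Cauchy–Schwarz and (9) conditionally, and then average using Jensen's inequality:
$$\Pr(E_{\pi,i}\mid\pi\text{ planted})\le N^{1/8}\sqrt{a_{\pi,i}}.$$
A union bound and another application of Cauchy–Schwarz give
$$\Pr(\mathcal B)\le N^{-5/8}\sum_{\pi,i}\sqrt{a_{\pi,i}}\le N^{-5/8}\sqrt{NT^2\cdot2T^4}=\sqrt2\,T^3N^{-1/8}\le\frac2T.$$

**Step 3: Parts (a) and (b).** Attribute each build to the next morsel on which the learner deploys. Let $Q_j$ be the number of long builds in stage $j$. Let $\mathcal F_j$ be the event that the learner deploys an alive policy during the hot slot of that stage.

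Fix $j$. Define a *reference run* with the same randomness, except that the biased signs of stage $j$ are replaced by unbiased ones. Through the end of stage $j$, this run is independent of the position of that stage's hot slot and of that stage's survival coins. So, by then, it returns a policy that is alive in stage $j$ with probability at most $T^2\cdot T^{-3}=1/T$.

Suppose that this does not happen, that $\mathcal B$ does not happen, and that $\mathcal F_j$ does. Consider the first draw at which the real run returns a policy alive in stage $j$. All earlier draws have the same winners in both runs, because the runs differ only in the losses of such policies. The reference run therefore issues the same build. The build occurs in the hot slot, since the runs are identical before that slot. It is long, since $\mathcal B$ does not happen.

Let $\alpha_u$ be the probability that the reference run issues a long build in slot $u$ of stage $j$. We have shown that
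$$\Pr(\mathcal F_j)\le\frac3T+\frac1p\sum_{u=1}^p\alpha_u\le\frac3T+\frac12+\frac1p\sum_{u\le p/2}\alpha_u.$$
With probability $1/2$, independently of the reference run, the hot slot lies in the second half of the stage. The two runs then agree on the first half. Hence $\mathbb EQ_j\ge\frac12\sum_{u\le p/2}\alpha_u$, and
$$\Pr(\mathcal F_j)\le\frac3T+\frac12+\frac{2\,\mathbb EQ_j}p.$$

The learner's expected gain is at most $\rho g\sum_j\Pr(\mathcal F_j)$. If $\sum_j\mathbb EQ_j\le np/8$, this is at most $\Gamma(3/4+3/T)$.

On the other hand, each policy is alive in the last stage with probability $N^{-3/4}T^{-3n}\ge N^{-7/8}$, independently of the others. Such a policy exists with probability at least $1-1/T$, and its expected gain is $\Gamma$. The expected regret would then be at least
$$\frac\Gamma2\Bigl(\frac14-\frac4T\Bigr)>\frac\Gamma{16}=\Lambda\sqrt{Td},$$
a contradiction. The expected volume is therefore at least
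$$\frac{np}8\cdot\frac T{2^{15}\Lambda^2}.$$
Substituting $p=2$ proves (a), and substituting $p=\Omega(n/\Lambda^2)$ proves (b).

**Step 4: Part (c).** Let $Q$ be the number of long builds. A deployment has positive expected gain only if it is the first deployment of a planted policy. Outside $\mathcal B$, at most $mQ$ planted policies are returned. By (10), the learner's expected gain is at most $\rho(m\,\mathbb EQ+2)$.

The number of planted policies is binomial with mean $N^{1/4}\ge T^8$. It is therefore at least $T^2$ with probability at least $1-1/T$. At most $T$ policies are ever deployed. So a uniformly chosen planted policy has mean $\rho$ at any given time with probability at least $1-2/T$, and its expected gain is at least $\Gamma(1-2/T)$.

If $\mathbb EQ\le T/(2m)$, the expected regret is at least $\frac\Gamma2(\frac12-\frac4T)>\Gamma/16$. Thus $\mathbb EQ>T/(2m)$, which proves (c). ∎

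## 5 Related Work

CAKE [1] supplies our setting: per-morsel kernel selection, paid counterfactuals, a history buffer and compiled trees. It is an implemented and measured system. Our results are asymptotic, our constants are large, and we have not implemented LAYER.

The closest general results are lazy online algorithms [4, 5], whose number of policy changes is essentially optimal [6]. With a batch trainer, they read order $T^{3/2}\sqrt{\ln N}$ observations in total. LAYER improves on this once $T$ exceeds $\ln^3N$ by logarithmic factors. Work on oracle-efficient learning [7, 8, 17] mainly counts oracle calls, whereas we count the data passed to them. Recent work on limited subscriptions [19] obtains near-optimal regret from polylogarithmically many experts. That bounds how many policies are used, rather than the work of finding them. Its repeated-halving example uses the same thinning pattern as our stages.

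The closest techniques come from learning with little memory. Peng and Zhang [9] sample pools of experts and use a weaker learner to narrow the range of the losses. Peng and Rubinstein [10], and later Braverman et al. [11], combine pools across time scales. Our guard is indebted to these ideas. Those algorithms sample experts uniformly, and their regret is polynomial in $N$. Sampling from the trainer, together with Lemma 1, is what gives logarithmic dependence on $N$ and preserves the constant. Restarted learners on nested windows also appear in [22], and the schedule resembles Bentley and Saxe's method for making static data structures dynamic [12].

Another line of work maintains exponential weights with data structures designed for particular classes. For piecewise-constant rewards, Mirfakhar, Balcan and Beyhaghi [20] obtain per-round time growing as $\sqrt T$ against smoothed oblivious or adaptive adversaries, and as $\log T$ in random order. For trees of fixed depth, running specialists [21] on dyadic boxes also gives fast updates. That approach does not deploy a tree from the class, and its regret has additional powers of $w$.

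## 6 Conclusion

We presented LAYER, a schedule for compiling policies from history. On oblivious streams with full feedback, it attains minimax regret up to a factor $1+\delta$ by running a Gibbs trainer $O(\log^2N)$ times per window at each of logarithmically many scales. It needs no convergence test. In the range of Theorem 5, no contiguous black-box schedule with optimal regret can save more than powers of $\log T$.

Two questions remain. For learners that select and reweight arbitrary subsets of history, our bounds leave a gap between replay $\log N$ and $\log^2N$. We also do not know whether polylogarithmic replay permits optimal regret under pure bandit feedback, where the loss estimates depend on the sampled policies and Lemma 1 no longer applies directly.
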